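# Learning Spatial Spectrum Access on Directed Graphs: A Dichotomy for Log-Convex Contention Mechanisms under PCP for PPAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interference between wireless users is local and often one-sided. We ask what fraction of its best-response throughput a learning user can be guaranteed in a spectrum access game on an arbitrary directed interference graph. We consider every contention mechanism whose channel grabbing probability $g(k)$ against $k$ contenders is nonincreasing and log-convex. The answer depends on the elasticity $\beta=\sup_k k\,(g(k-1)/g(k)-1)$. If $\beta$ is finite, a distributed algorithm based on local throughput estimates gives every user a constant fraction on time average, whatever the graph, the data rates and the number $M$ of channels. The fraction is at least $1/7$ for random backoff with an unbounded window. A second algorithm converges to a fixed profile in which every user gets a fraction $\Omega(1/\log^2M)$. If $\beta$ is infinite, then for every $\epsilon>0$ it is PPAD-hard to reach the fraction $\epsilon$ even on average over the users, with a number of channels that depends only on $g$ and $\epsilon$. This converse assumes the PCP-for-PPAD conjecture, a proof of which was recently announced. It covers Aloha with any fixed access probability and random backoff with any fixed window.

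## I. Introduction

In a cognitive radio network, secondary users choose among the channels that licensed users leave idle. A user competes only with the transmitters that reach its receiver. Since powers and locations differ, one user may disturb another without being disturbed in return.

Ahmad *et al.* in [2] modeled this competition as a congestion game on a graph, and Southwell *et al.* in [3] allowed weighted directed edges. For Aloha on undirected graphs, the algorithms of [4], [5] reach a pure Nash equilibrium by means of a potential function. A directed triangle, however, already admits a game with no pure equilibrium.

Chen and Huang in [1] therefore sought an approximate mixed equilibrium that can be learned on every directed graph. They adapted the Boltzmann learning of Cominetti *et al.* [6] (see also [7]) and proved convergence under a contraction condition. Under that condition, the limit uses each of the $M$ channels with probability at most $e^{1/(2\Delta)}/M$, where $\Delta$ is the maximum in-degree. A user with one good channel then gets about $1/M$ of its best-response throughput, as it does under random access. Whether learning can guarantee substantially more was left unresolved.

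General results on equilibrium computation do not settle this question. The additive $1/2$-approximation of Deligkas *et al.* [8] needs payoffs that are sums of pairwise terms. Additive error below $1/2$ is PPAD-hard in graphical games [9]. Deng *et al.* in [11] recently extended Rubinstein's quasipolynomial lower bound [10] to every additive error below one, for constantly many players and under the exponential time hypothesis for PPAD. These reductions design the payoff tables freely. Here the protocol fixes the payoff function, and the throughput of a channel depends only on the load of that channel.

Our results hold for mechanisms whose channel grabbing probability is a nonincreasing log-convex function of the number of contenders.

- *Constant-factor learning on every directed graph*: If the mechanism has finite elasticity, a distributed algorithm gives each user a constant fraction of its best-response throughput on time average. The benchmark is the best channel of each period, whereas no-regret learning competes with one fixed channel. The guarantee takes hold within $\tilde O(M^2)$ decision periods, however large the network is.
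- *Convergence to an approximate Nash equilibrium*: Under the same condition, a second algorithm converges to a profile in which all users simultaneously get a fraction $\Omega(1/\log^2M)$.
- *Hardness for all other mechanisms*: If the elasticity is infinite, then under PCP for PPAD [12], [13] it is PPAD-hard to guarantee any constant fraction, even centrally and on average over the users.

The proofs are collected in the Appendix.

## II. System Model

We use the model of [1], with one contention mechanism shared by all users. There are $M\ge2$ channels, $N$ users and a directed interference graph. The set $\mathcal N_n$ consists of the users that can interfere with user $n$, and $\Delta=\max_n|\mathcal N_n|$.

- *Channel Rates*: Let $r_m^n\ge0$ be the idle probability of channel $m$ times the mean data rate of user $n$ on it. Each user has at least one positive rate.
- *Channel Contention*: If $k$ users of $\mathcal N_n$ choose the same channel $m$ as user $n$, its expected throughput is $r_m^n\,g(k)$, where $g(k)\in(0,1]$.

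**Definition 1 (Log-Convex Mechanism).** A mechanism is log-convex if $g(k+1)/g(k)$ is nondecreasing in $k$ and at most $1$.

Thus an additional contender never helps, and it does no more relative harm than the previous one.

**Definition 2 (Elasticity).** The elasticity of $g$ up to degree $\Delta$ is
$$\beta_\Delta(g)=\max_{1\le k\le\Delta}k\left(\frac{g(k-1)}{g(k)}-1\right),$$
and the elasticity of $g$ is $\beta(g)=\sup_\Delta\beta_\Delta(g)$.

The following examples come from [1].

1) *Aloha* with access probability $p\in(0,1)$ has $g(k)=p(1-p)^k$.

2) *Random backoff* with window $\lambda_{\max}\ge2$ has $g(k)=\lambda_{\max}^{-1}\sum_{j=0}^{\lambda_{\max}-1}(j/\lambda_{\max})^k$, where $0^0=1$.

3) *Asymptotic random backoff* ($\lambda_{\max}\to\infty$), which also describes equal time sharing, has $g(k)=1/(k+1)$.

**Lemma 1.** *All three mechanisms are log-convex. The first two have $\beta(g)=\infty$, and the third has $\beta(g)=1$. The second has $\beta_\Delta(g)\le2$ whenever $\lambda_{\max}\ge2(\Delta+1)$.*

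## III. Spatial Spectrum Access Game

In a mixed profile $\sigma$, user $n$ picks channel $m$ with probability $\sigma_m^n$, independently of the other users. For $y\in[0,1]^{\mathcal N_n}$, let $\bar g_n(y)=E[g(K)]$, where $K$ is a sum of independent Bernoulli variables with means $y_i$. Write $\sigma_m=(\sigma_m^i)_{i\in\mathcal N_n}$. The throughput of channel $m$, the actual throughput and the best-response throughput of user $n$ are
$$Q_m^n(\sigma)=r_m^n\,\bar g_n(\sigma_m),\qquad U_n(\sigma)=\sum_m\sigma_m^nQ_m^n(\sigma),\qquad Q_n^*(\sigma)=\max_mQ_m^n(\sigma).$$

**Definition 3 (Best-Response Ratio).** The ratio of user $n$ is $\rho_n(\sigma)=U_n(\sigma)/Q_n^*(\sigma)$. A profile is a $c$-approximate Nash equilibrium if $\rho_n(\sigma)\ge c$ for all $n$.

Mixed Nash equilibria have $c=1$, and random access achieves $c=1/M$. We measure error by a ratio because all throughputs are small in a dense network, where every profile has small additive error.

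The next theorem summarizes Theorems 2 and 4 below.

**Theorem 1.** *Fix a log-convex mechanism $g$.*

*(a) If $\beta(g)<\infty$, there are a constant $c>0$ and a distributed algorithm with the following guarantee in every game. Each user whose local estimates are accurate has mean ratio at least $c$ over every window of $\tilde O(M^2)$ periods.*

*(b) If $\beta(g)=\infty$ and PCP for PPAD holds, then for every $c>0$ it is PPAD-hard to produce a sequence of profiles in which each user has mean ratio at least $c$.*

## IV. Distributed Learning for Finite Elasticity

Throughout this section, $g$ is log-convex and the users know a number $\beta\ge\max\{1,\beta_\Delta(g)\}$.

### A. Expected Throughput Estimation

Time slots are grouped into synchronized decision periods $T=1,2,\dots$. A user knows its own rates and observes whether it wins each contention. It knows nothing about the graph and exchanges no messages.

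Suppose that all users redraw their channels from a profile $y$ in every slot. The contentions of user $n$ on channel $m$ are then independent trials with success probability
$$\bar g_n(y_m)\ge g(\Delta)\ge g(0)\prod_{k=1}^{\Delta}(1+\beta/k)^{-1}\ge g(0)(1+\Delta)^{-\beta}.$$
By the Chernoff bound, $O(\zeta^{-2}\log(1/\zeta')/g(\Delta))$ contentions estimate $Q_m^n(y)$ within a factor $e^{\pm\zeta}$, except with probability $\zeta'$. Both algorithms below keep exploring every channel. For a fixed mechanism of finite elasticity, the accuracy they need therefore costs polynomially many contentions in $M$ and $\Delta$ per period.

### B. Distributed Learning Algorithm

A channel that looks best may be spoiled as soon as the neighbors also move to their best channels. To limit this effect, each user spends most of its time replaying an average of its own past choices. A move that repeatedly harms user $n$ then becomes part of the background that user $n$ measures.

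Fix $\epsilon\in(0,1/2]$ and set
$$\alpha=\frac1{2\beta+1},\qquad\gamma=\frac{\ln M}{\epsilon},\qquad\mu=\frac{\epsilon^3}{\beta\gamma M^2}.$$

**Algorithm 1 (Learning with Replay).** The history $y^n(1)$ is uniform. In period $T$, every user $n$ does the following.

1. **Probe.** Draw channels from $y^n(T)$, and form estimates $P_m^n$ of $Q_m^n(y(T))$.
2. **Select** the target $x_m^n(T)=(1-\epsilon)\,(P_m^n)^\gamma/\sum_{m'}(P_{m'}^n)^\gamma+\epsilon/M$.
3. **Access** the channels according to $\sigma^n(T)=(1-\alpha)y^n(T)+\alpha x^n(T)$.
4. **Update** $y^n(T+1)=(1-\mu)y^n(T)+\mu x^n(T)$.

Step 2 is the Boltzmann rule of [1] applied to log-throughputs. Mixing an average strategy with a best response, as in Step 3, appears in anticipatory fictitious play [14], [15], and our analysis uses the exponential-weights potential [16]. Lengthening Step 3 makes the share of probing slots as small as desired.

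### C. Performance of the Learning Algorithm

The analysis rests on three properties of $h=-\ln\bar g_n$.

**Lemma 2.** *Let $w,x\in[0,1]^{\mathcal N_n}$, $0\le\alpha'\le\alpha<1$ and $\bar\alpha=-\ln(1-\alpha)$. Then:*

*(a) $\nabla h(w)\ge0$ and $\nabla h(w)\cdot w\le\beta$;*

*(b) $h(cw)\ge h(w)+\beta\ln c$ for $0<c\le1$;*

*(c) $h((1-\alpha')w+\alpha'x)\le h(w)+\bar\alpha\,\nabla h(w)\cdot x$.*

Call an estimate in Algorithm 1 *accurate* if it is within a factor $e^{\pm\epsilon/\gamma}$ of the true value. Define
$$c_\beta=\alpha(1-\alpha)^{2\beta}\ge\frac1{e(2\beta+1)}.$$

**Theorem 2.** *Let $g$ be log-convex with $\beta_\Delta(g)\le\beta$, and let all users run Algorithm 1, on any directed graph and with any rates. Consider a user $n$ and a window of $T_0$ consecutive periods in which its estimates are accurate. If $T_0\ge\ln(M/\epsilon)/(\mu\epsilon)$, then*
$$\frac1{T_0}\sum_T\rho_n(\sigma(T))\ge e^{-7\epsilon}c_\beta .$$
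*If $T_0\ge(M/\epsilon)^\beta/(\mu\epsilon)$, then also*
$$\sum_TU_n(\sigma(T))\ge e^{-7\epsilon}c_\beta\sum_TQ_n^*(\sigma(T)).$$

The second inequality compares the user's long-run throughput with that of a user who is told the best channel in every period. With $\epsilon=1/200$, Lemma 1 gives the following constants.

**Corollary 1.** *The constant in Theorem 2 can be made at least $1/7$ for asymptotic random backoff, and at least $1/13$ for random backoff with $\lambda_{\max}\ge2(\Delta+1)$.*

### D. Convergence to an Approximate Nash Equilibrium

The profiles of Algorithm 1 need not converge. To obtain a fixed profile, we let probability flow in one direction only. The counting argument is borrowed from the phase analysis of uniform metrical task systems [17]. Let
$$L=\lceil(\beta\log_2(4M)+4)(1+\log_2M)\rceil .$$

**Algorithm 2 (Monotone Learning).** Each user permanently puts probability $1/4$ on channel 1 and spreads another $1/4$ uniformly. The rest forms $L$ tokens of probability $1/(2L)$, which start on channel 1. In each period, a user with a positive rate on some channel $m\ge2$ does the following.

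1. **Estimate** the current $Q_m^n$ for all $m\ge2$. Let $P_m^n$ be the smallest estimate of channel $m$ so far.
2. **Compute** the level $\ell=\lfloor\log_2\max_{m\ge2}P_m^n\rfloor$ and the set $A=\{m\ge2:P_m^n\ge2^\ell\}$.
3. **Move** one token from channel 1 and spread it uniformly over $A$ if this is the first period, or $\ell$ has changed since the last move, or $|A|$ is less than half its value at the last move.

**Theorem 3.** *Let $g$ be log-convex with $\beta_\Delta(g)\le\beta$, and suppose that all estimates in Algorithm 2 are within a factor $2$ of the true values. On any directed graph, each user moves at most $L$ times and has ratio at least $1/(32L)$ in every period in which it does not move. Hence a $1/(32L)$-approximate Nash equilibrium is played within $NL+1$ periods, and the profile eventually stays at one.*

For fixed $\beta$, this replaces the guarantee $1/M$ by $\Omega(1/\log^2M)$. Because of its constants, the bound is an improvement only for large $M$.

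## V. Hardness for Infinite Elasticity

The PCP-for-PPAD conjecture of Babichenko *et al.* [12] says that, for some constants $\epsilon_0,\delta_0>0$, it is PPAD-hard to $\epsilon_0$-satisfy all but a $\delta_0$ fraction of the gates of a generalized circuit. A proof was announced in the preprint [13], and we keep the statement as an explicit assumption. Interpolating the comparison and Boolean gates linearly gives the form that we use.

**Assumption 1 (PCP for PPAD).** There are a rational $\delta\in(0,1/2)$ and a constant $\Lambda_0$ for which the following problem is PPAD-hard. The input is a map $F:[0,1]^d\to[0,1]^d$, each of whose coordinates is an explicit rational piecewise linear $\Lambda_0$-Lipschitz function of at most two variables. A *solution* is a point $z$ with $|z_j-F_j(z)|\le\delta$ for all but $\delta d$ indices $j$.

**Theorem 4.** *Suppose that Assumption 1 holds, and let $g$ be log-convex with $\beta(g)=\infty$. For every $\epsilon>0$ there are constants $M$ and $\Delta$ for which the following problem is PPAD-hard. Given a game with mechanism $g$, $M$ channels, in-degree at most $\Delta$ and rates in $\{0,1\}$, find a profile with*
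$$\frac1N\sum_n\rho_n(\sigma)\ge\epsilon .$$

Theorem 1(b) follows. If every user has mean ratio at least $\epsilon$ along a sequence, then one profile of the sequence has average ratio at least $\epsilon$.

The usual reductions let users act as gates. This is not available here, since a user with ratio $\epsilon$ may place almost all of its probability arbitrarily. We use two lemmas instead. The first says that a mechanism of infinite elasticity magnifies small differences in load.

**Lemma 3.** *Let $g$ be log-convex with $\beta(g)=\infty$. There are an integer $\kappa\ge1$ and a Lipschitz function $\psi$ on $[0,1]$, with $a\le\psi(a)\le\kappa a$, such that the following holds. For all $\eta',\nu>0$, there are arbitrarily large integers $D$ for which $|\mathcal N_n|\le D$ and*
$$\sum_i\psi(y_i')\ge\sum_i\psi(y_i)+\eta'D$$
*imply $\bar g_n(y')\le\nu\,\bar g_n(y)$.*

The second lemma rounds most coordinates of a point in a cube to $0$ or $1$. No continuous map that preserves the faces can do this at every point, but the points where ours fails are hard to find. It can be viewed as a many-input relative of the PURIFY gate used in [9]. The idea of pushing points toward lower-dimensional faces in rounds comes from the Federer–Fleming deformation [20].

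**Lemma 4.** *For every integer $q\ge1$ and rational $\nu>0$ there are constants $b,\Lambda\ge1$ with the following property. From $F$ as in Assumption 1, one can construct in polynomial time a set $I$, partitioned into blocks of size $q$, and a polynomial-time computable map $R:[0,1]^I\to[0,1]^I$ such that:*

*(a) $R_i(u)=u_i$ whenever $u_i\in\{0,1\}$;*

*(b) for each block $B$, the functions $R_i$ with $i\in B$ are $\Lambda$-Lipschitz in the maximum norm and depend only on a set $J(B)\supseteq B$ of $b$ coordinates;*

*(c) if $u$ is rational and more than a $\nu$ fraction of the blocks contain an index $i$ with $R_i(u)\notin\{0,1\}$, then a solution for $F$ can be computed from $u$ in polynomial time.*

In the proof of Theorem 4, the traffic on each channel encodes a separate input to $R$. Each usable channel of a user is tied to a guess about that input. The edges make a guess nearly optimal only when it is nearly correct, by the quadratic scoring device of imitation games [18]. Where the rounding succeeds, all nearly correct guesses contribute to one coordinate that carries little traffic. Hence little probability lies on good channels unless the rounding fails, and its failure solves $F$.

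**Corollary 2.** *Under Assumption 1, the conclusion of Theorem 4 holds for Aloha with every fixed $p\in(0,1)$, and for random backoff with every fixed window $\lambda_{\max}\ge2$.*

One-way edges are essential here. On an undirected graph with rates in $\{0,1\}$, each better response between usable channels reduces the number of edges whose ends share a channel, so an exact equilibrium is easy to find.

## VI. Conclusion

For log-convex contention mechanisms on directed interference graphs, finite elasticity lets every user learn a constant fraction of its best-response throughput on time average. Under PCP for PPAD, no other such mechanism admits this guarantee in polynomial time, unless PPAD itself is tractable. For random backoff, a window of at least $2(\Delta+1)$ suffices, while every fixed window falls on the hard side.

We have not optimized the constants. Those in Theorem 4 are very large and its networks are heavily overloaded, so it says little about additive error. The main question left open is whether asymptotic random backoff admits an efficiently computable *fixed* profile that gives *all* users a constant ratio. Theorem 3 achieves this only up to a factor $O(\log^2M)$.

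## VII. Appendix

### A. Proof of Lemma 1

Each $g(k)$ is a constant times $E[X^k]$ for a random variable $X\in[0,1]$, so it is log-convex by the Cauchy–Schwarz inequality. In the first two examples $X$ is bounded away from $1$. Hence $g(k-1)/g(k)-1$ is bounded away from $0$, and $\beta(g)=\infty$. In the third, $k(g(k-1)/g(k)-1)=1$ for all $k$.

For the last claim, write $\lambda=\lambda_{\max}$ and $X_j=j/\lambda$, and let $1\le k\le\Delta$. Convexity of $x^k$ and summation by parts give
$$k\,(g(k-1)-g(k))\le\sum_{j=0}^{\lambda-1}(1-X_j)(X_{j+1}^k-X_j^k)=\frac1\lambda\sum_{j=1}^{\lambda}X_j^k=g(k)+\frac1\lambda .$$
The right side is an upper Riemann sum of $x^k$, so it is at least $1/(k+1)\ge2/\lambda$. Thus $g(k)\ge1/\lambda$, and the right side is at most $2g(k)$. ∎

### B. Proof of Lemma 2

Let $K$ be the number of contenders under $w$, and let $K_{-i}$ omit user $i$. Then
$$\partial_ih(w)=E[g(K_{-i})-g(K_{-i}+1)]/\bar g_n(w)\ge0.$$
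Multiplying by $w_i$ and summing gives
$$\nabla h(w)\cdot w=E[K(g(K-1)-g(K))]/\bar g_n(w)\le\beta,$$
where the term with $K=0$ is zero. This proves (a). It also gives $\frac{d}{dc}h(cw)\le\beta/c$, and integration proves (b).

For (c), note that $(1-\alpha')w_i+\alpha'x_i\le1-(1-w_i)(1-\alpha x_i)$. The number of contenders under the mixture is therefore stochastically at most $K+K'$, where $K'$ is an independent sum of Bernoulli variables with means $\alpha x_i$.

Put $p_k=1-g(k+1)/g(k)$. Log-convexity gives $g(k+K')\ge g(k)(1-p_k)^{K'}$. Since $1-\alpha a\ge e^{-\bar\alpha a}$ for $a\in[0,1]$,
$$E[g(k+K')]\ge g(k)\prod_i(1-\alpha x_ip_k)\ge g(k)\exp\Big(-\bar\alpha\,p_k\sum_ix_i\Big).$$
Jensen's inequality, for the law of $K$ reweighted by $g$, now yields
$$h((1-\alpha')w+\alpha'x)\le h(w)+\bar\alpha\,\frac{E[g(K)p_K]}{\bar g_n(w)}\sum_ix_i .$$
The sequence $g(k)p_k=g(k)-g(k+1)$ is nonincreasing, and $K_{-i}\le K$. So the fraction is at most $\partial_ih(w)$ for every $i$. ∎

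### C. Proof of Theorem 2

Fix the user $n$ and a period $T$. Write $y,x,\sigma$ for the profiles of this period and $y'$ for the next history. Every entry of every history is at least $\epsilon/M$. We will use $\mu\le\alpha\le\bar\alpha\le1/(2\beta)$.

*One channel.* Every point $w$ of the segment from $y_m$ to $y_m'$ satisfies $(1-\mu)y_m\le w\le(1+\mu M/\epsilon)y_m$. By Lemma 2(a) and (b),
$$|h(w)-h(y_m)|\le\xi:=\beta\mu M/\epsilon. \tag{1}$$
Let $d_m=h(y_m')-h(y_m)$. By the mean value theorem, $d_m=\mu\nabla h(w)\cdot(x_m-y_m)$ for some such $w$. Lemma 2(a) then gives
$$\nabla h(w)\cdot x_m\le\frac{d_m}{\mu}+\frac{\beta}{1-\mu}.$$
Since $\mu\le\alpha$, we have $\sigma_m=(1-\alpha')w+\alpha'x_m$ for some $\alpha'\in[0,\alpha]$. Lemma 2(c) and (1) give
$$h(\sigma_m)\le h(y_m)+\xi+\bar\alpha\beta+\mu+\frac{\bar\alpha}{\mu}\,d_m. \tag{2}$$

*The potential.* Define
$$V(T)=\Big(\sum_mQ_m^n(y(T))^\gamma\Big)^{1/\gamma},\qquad\pi_m=\Big(\frac{Q_m^n(y)}{V(T)}\Big)^\gamma,$$
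and omit the channels of rate zero from the sums below. The entropy of $\pi$ is at most $\ln M=\gamma\epsilon$, so
$$\sum_m\pi_m\ln Q_m^n(y)\ge\ln V(T)-\epsilon. \tag{3}$$
Since $|d_m|\le\xi$, Hoeffding's lemma gives
$$\ln\frac{V(T+1)}{V(T)}=\frac1\gamma\ln\sum_m\pi_me^{-\gamma d_m}\le-\sum_m\pi_md_m+\frac{\gamma\xi^2}2. \tag{4}$$

Accurate estimates imply $x_m^n\ge(1-\epsilon)e^{-2\epsilon}\pi_m\ge e^{-4\epsilon}\pi_m$. By Jensen's inequality,
$$\ln U_n(\sigma)\ge\ln\alpha-4\epsilon+\sum_m\pi_m\ln Q_m^n(\sigma).$$
We substitute (2), (3) and (4). Each of $\xi$, $\mu$ and $\bar\alpha\gamma\xi^2/(2\mu)$ is at most $\epsilon/4$, so
$$U_n(\sigma)\ge e^{-6\epsilon}\alpha(1-\alpha)^\beta\,V(T)\left(\frac{V(T+1)}{V(T)}\right)^{\bar\alpha/\mu}. \tag{5}$$
On the other hand, $\sigma\ge(1-\alpha)y$, so Lemma 2 gives
$$Q_n^*(\sigma)\le(1-\alpha)^{-\beta}V(T). \tag{6}$$

*Summing over the window.* All histories have entries in $[\epsilon/M,1]$. By Lemma 2, any two values of $V$ therefore differ by a factor of at most $(M/\epsilon)^\beta$.

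Divide (5) by (6) and multiply over the window. The product telescopes, so the geometric mean of the ratios is at least
$$e^{-6\epsilon}c_\beta\exp\Big(-\frac{\bar\alpha\beta\ln(M/\epsilon)}{\mu T_0}\Big)\ge e^{-7\epsilon}c_\beta .$$
The arithmetic mean is at least as large.

For the second claim, Bernoulli's inequality gives
$$V(T)\left(\frac{V(T+1)}{V(T)}\right)^{\bar\alpha/\mu}\ge V(T)+\frac{\bar\alpha}\mu\big(V(T+1)-V(T)\big).$$
The sum of the right side over the window is at least
$$\Big(1-\frac{\bar\alpha(M/\epsilon)^\beta}{\mu T_0}\Big)\sum_TV(T)\ge e^{-\epsilon}\sum_TV(T).$$
Together with (5) and (6), this proves the claim. ∎

### D. Proof of Theorem 3

For $m\ge2$, every probability $\sigma_m^i$ is nondecreasing in time and lies in $[1/(4M),1]$. By Lemma 2, $Q_m^n$ is nonincreasing and falls by a total factor of at most $(4M)^\beta$. Because it is nonincreasing, the running minimum $P_m^n$ stays within a factor $2$ of its current value.

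The level therefore never rises and takes at most $\beta\log_2(4M)+4$ values. While the level is constant, $A$ only shrinks and stays nonempty, so the user moves at most $1+\log_2M$ times. Thus $L$ tokens suffice.

Suppose that user $n$ does not move in some period. Then at least half of its last token lies on $A$. Every $m\in A$ satisfies $Q_m^n\ge2^{\ell-1}\ge\frac18\max_{m'\ge2}Q_{m'}^n$. Hence $U_n\ge\max_{m\ge2}Q_m^n/(32L)$, which also holds trivially if these channels all have rate zero. Since $U_n\ge Q_1^n/4$, we get $\rho_n\ge1/(32L)$. There are at most $NL$ moves in all, which gives the last claim. ∎

### E. Proof of Lemma 3

Extend $f=-\ln g$ linearly between the integers. It is concave and nondecreasing, so its slopes $f(k)-f(k-1)$ decrease to a limit $s\ge0$.

*Case 1: $s>0$.* Let $p=1-e^{-s}$ and $\psi(a)=-\ln(1-pa)/p$, so that $a\le\psi(a)\le(s/p)a$. Uniformly for $k\le D$, we have $f(k)=sk+o(D)$. Therefore
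$$\ln\bar g_n(y)=\ln\prod_i(1-py_i)+o(D)=-p\sum_i\psi(y_i)+o(D),$$
and every sufficiently large $D$ works.

*Case 2: $s=0$.* Let $\psi(a)=a$. The slopes are bounded and $\beta(g)=\infty$, so $S_D=D(f(D)-f(D-1))$ is unbounded. Put $Y=\sum_iy_i$. Jensen's inequality gives $\bar g_n(y)\ge e^{-f(Y)}$.

By Hoeffding's inequality, the number of contenders under $y'$ is below $Y+\eta'D/2$ with probability at most $e^{-\eta'^2D/2}$. The slope of $f$ on $[0,D]$ is at least $S_D/D$. Hence
$$\frac{\bar g_n(y')}{\bar g_n(y)}\le e^{-\eta'S_D/2}+e^{f(D)-\eta'^2D/2}.$$
Since $f(D)=o(D)$, the right side is at most $\nu$ for infinitely many $D$. ∎

### F. Proof of Lemma 4

Write $[a]=\min\{1,\max\{0,a\}\}$. We use the following standard fact [19]. For every $\lambda>0$, one can construct in polynomial time, on any given number of vertices, a regular multigraph of degree depending only on $\lambda$ whose transition matrix is within $\lambda$ of the averaging matrix in operator norm. We call it a $\lambda$-expander.

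*The index set.* We may assume that $d$ is large, by taking disjoint copies of $F$. Put $\chi=\nu/q$, and take a $\delta/4$-expander on $\{1,\dots,d\}$. Choose $\ell$ with $(1-\delta/4)^{\ell-1}\le\chi/2$. Each walk with $\ell$ vertices is a block and owns $q$ indices. Let $I_{s,j}$ be the set of indices whose walk has $s$-th vertex $j$. For each $s$, these sets partition $I$ into parts of the same constant size.

Suppose that $A_1,\dots,A_\ell$ are vertex sets of density at least $\delta/2$. The transition matrix restricted to the complements of two of them has norm at most $1-\delta/2+\delta/4$. It follows that
$$\text{at most a }\chi/2\text{ fraction of the walks avoid }A_s\text{ at step }s\text{ for every }s. \tag{7}$$

*One round.* Put $\zeta=\chi/(2\ell)$ and $w(a)=\min\{1,4a,4(1-a)\}$. A round of type $s$ maps $u$ to $u'$ by
$$z_j=\left[\frac{\operatorname{avg}_{i\in I_{s,j}}w(u_i)(3u_i-1)}{\max\{\zeta,\ \operatorname{avg}_{i\in I_{s,j}}w(u_i)\}}\right],\qquad u_i'=\left[\frac12+\frac{3u_i-1-F_j(z)}{\delta}\right]\quad(i\in I_{s,j}).$$
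Call a coordinate *fractional* if it lies in $(0,1)$. A round leaves the other coordinates unchanged and gives them weight $0$. If $u_i'$ is fractional, then $|3u_i-1-F_j(z)|<\delta/2$, and hence $w(u_i)=1$.

Let $a_j$ and $a_j'$ be the proportions of fractional coordinates in $I_{s,j}$ before and after the round. We claim that
$$a_j'\ge\zeta\ \text{ and }\ a_j-a_j'\le\delta\zeta/4\quad\Longrightarrow\quad|z_j-F_j(z)|\le\delta. \tag{8}$$
Indeed, $z_j$ is then the truncation of a weighted mean of the numbers $3u_i-1$. The coordinates that stay fractional give values within $\delta/2$ of $F_j(z)$. The others have relative weight at most $\delta/4$ and give values within $2$ of it.

*The map $R$.* Apply $S=\lceil8/(\delta^2\zeta)\rceil$ rounds of each type $s=1,\dots,\ell$. Each round is Lipschitz with a constant bound and reads a constant number of inputs per coordinate. This gives (a) and (b), after padding the sets $J(B)$ to a common size.

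For (c), suppose that none of the $\ell S$ vectors $z$ computed from $u$ is a solution. For each $s$, some round of type $s$ lowers the overall proportion of fractional coordinates by at most $1/S$. In that round, Markov's inequality shows that at most $\delta d/2$ indices $j$ have $a_j-a_j'>\delta\zeta/4$. More than $\delta d$ indices violate the conclusion of (8). So $A_s=\{j:a_j'<\zeta\}$ has density at least $\delta/2$.

The fractional coordinates of $R(u)$ that lie in some $I_{s,j}$ with $j\in A_s$ make up at most a fraction $\ell\zeta=\chi/2$ of $I$. By (7), the remaining ones make up at most another $\chi/2$. Hence at most a fraction $q\chi=\nu$ of the blocks contain a fractional coordinate. ∎

### G. Proof of Theorem 4

We may assume $\epsilon\le1$. Below, $E_B$, $E_m$ and $E_t$ denote uniform averages. All parameters are constants that do not depend on the instance $F$.

*Step 1: Guesses and labels.* Take $\kappa$ and $\psi$ from Lemma 3. Choose a positive rational $\nu<\epsilon/(41\kappa)$. Put $\tau=\nu^2/(6\kappa)$ and $q=\lceil18\kappa/(\nu\tau)\rceil$, and apply Lemma 4. Put $H=\lceil2\kappa b/\nu^2\rceil$, and choose an integer $\omega$ and $\eta\in(0,1]$ with
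$$b/\omega^2+2\eta/\nu\le(\tau/(8\Lambda))^2. \tag{9}$$

A *guess* is a point $v$ of $\mathcal V=\{0,1/\omega,\dots,H\}^b$. In block $B$, we index its coordinates by $J(B)$. For a real vector $X$, put $u(X)_i=[X_i/\tau-1]$. The *label* $\operatorname{lab}_B(v)$ is the first $i\in B$ with $R_i(u(v))<1/2$. If there is no such index, it is the first element of $B$.

*Step 2: Users.* Create $k_1=\lceil|\mathcal V|\nu^{-1}\ln(1/\nu)\rceil$ *ports* for each guess. Let $k=k_1|\mathcal V|$ be the number of ports, and let $v(e)$ be the guess of port $e$.

A *type* is a pair $(B,t)$, where $B$ is a block and $t$ is any map assigning a channel $t_e$ to each port $e$. Every type has $N_0$ users. They have rate $1$ on the channels $t_e$ and rate $0$ elsewhere. The constants $M\ge k^3$ and $N_0$ are fixed in Step 5.

*Step 3: Traffic and costs.* Given a profile $\sigma$, let $\bar\psi(B,t,m)$ be the mean of $\psi(\sigma_m^n)$ over the users of type $(B,t)$. Then $\sum_m\bar\psi(B,t,m)\le\kappa$. For a port $e$ and an index $i\in B$, define
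$$\phi_{B,e}(m)=E_t[\bar\psi(B,t,m)\mid t_e=m],\qquad x_i(m)=\sum_{e:\ \operatorname{lab}_B(v(e))=i}\phi_{B,e}(m).$$
Put $s_B(m)=\sum_{i\in B}x_i(m)$, which is at most $k\kappa$, and put $s(m)=E_B\,s_B(m)$. A random $t$ fails to be injective with probability at most $k^2/M$. Therefore
$$E_m\,s_B(m)=E_t\sum_e\bar\psi(B,t,t_e)\le\kappa+\kappa k^3/M\le2\kappa. \tag{10}$$

The *cost* of guess $v$ in block $B$ on channel $m$ is
$$c_{B,v}(m)=\sum_{i\in J(B)}(H-v_i)\,x_i(m)+\tfrac12\|v\|_2^2\,s(m)+Hb\,s_B(m). \tag{11}$$
If $s(m)>0$, put $X(m)=x(m)/s(m)$. Completing the square gives
$$c_{B,v}(m)=\tfrac12s(m)\sum_{i\in J(B)}(v_i-X_i(m))^2+\text{terms independent of }v. \tag{12}$$

*Step 4: Edges.* Let $\Pi$ be the transition matrix of a $\lambda$-expander on the blocks. With $v=v(e)$ and $i=\operatorname{lab}_{B'}(v(e'))$, define
$$a(B,e;B',e')=(H-v_i)\,\mathbf 1\{i\in J(B)\}+\tfrac12\|v\|_2^2\,\Pi(B,B')+Hb\,\mathbf 1\{B'=B\}.$$
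These numbers are nonnegative, and their sum over $(B',e')$ is at most $A=3kH^2b$. The sum $\sum_{B',e'}a(B,e;B',e')\,\phi_{B',e'}(m)$ equals (11), with $s(m)$ replaced by $\sum_{B'}\Pi(B,B')s_{B'}(m)$.

The density of edges from type $(B',t')$ into type $(B,t)$ is
$$W=M^{1-k}\sum_{e,e'}a(B,e;B',e')\,\mathbf 1\{t_e=t'_{e'}\}.$$
It is at most $1$ when $M\ge kA$. Each type receives positive density from at most $D_0$ types, where $D_0$ is a constant independent of $N_0$.

For each pair of types with $W>0$, we place the edges according to a $0/1$ matrix $Z$ of order $N_0$ with zero diagonal, such that
$$\sum_n\Big|\sum_{n'}(Z_{nn'}-W)f_{n'}\Big|\le3N_0^{3/2}\qquad\text{for all }f\in[-1,1]^{N_0}. \tag{13}$$
Such a matrix exists. Independent entries of mean $W$ achieve the bound $2N_0^{3/2}$ with positive probability, by Hoeffding's inequality and a union bound over the $4^{N_0}$ pairs of sign vectors. Clearing the diagonal adds at most $N_0$. Since $N_0$ is constant, exhaustive search finds $Z$, and the game is built in polynomial time.

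*Step 5: Loads approximate costs.* For a user $n$ of type $(B,t)$, define the load $\Psi_n(m)=N_0^{-1}\sum_{n'\in\mathcal N_n}\psi(\sigma_m^{n'})$. If every entry of $Z$ were replaced by $W$, the load $\Psi_n(t_e)$ would become
$$\sum_{e''}\sum_{B',e'}a(B,e'';B',e')\,E_{t'}[\bar\psi(B',t',t_e)\mid t'_{e'}=t_{e''}]. \tag{14}$$
For a fixed port $e$, three errors separate $\Psi_n(t_e)$ from $c_{B,v(e)}(t_e)$. We bound their absolute values on average over all users.

- By (13), replacing $Z$ by $W$ costs at most $3\kappa D_0/\sqrt{N_0}$.
- For $e''\ne e$, the channel $t_e$ is uniform and independent of $t_{e''}$. Since $\sum_m\bar\psi(B',t',m)\le\kappa$, these terms of (14) contribute at most $kA\kappa/M$ in total.
- The term $e''=e$ is the cost (11) with $s$ replaced by its expander average. Since $0\le s_{B'}\le k\kappa$, the difference is at most $H^2b\,\lambda k\kappa$.

Choose $M\ge\max\{k^3,kA\}$ and $\lambda$ so that the last two errors are each at most $\nu\eta/(12k)$. This fixes $D_0$. Then take $D$ from Lemma 3 with $\eta'=\eta/(4D_0)$, and put $N_0=\lfloor D/D_0\rfloor$. We take $D$ so large that the first error is also at most $\nu\eta/(12k)$. All in-degrees are at most $D$. By Markov's inequality, all but a $\nu$ fraction of the users satisfy
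$$|\Psi_n(t_e)-c_{B,v(e)}(t_e)|\le\eta/4\qquad\text{for every port }e. \tag{15}$$

*Step 6: Only cheap ports contribute to the ratio.* Let $c_B^*(m)=\min_vc_{B,v}(m)$. Let $\vartheta_B$ be the least number such that $c_B^*(m)\le\vartheta_B$ for at least a $\nu$ fraction of the channels. Some guess has cost at most $\vartheta_B$ on at least a $\nu/|\mathcal V|$ fraction of the channels. By the choice of $k_1$, all but a $\nu$ fraction of the users have a port $e$ with $c_{B,v(e)}(t_e)\le\vartheta_B$.

Consider such a user that also satisfies (15). Any port of cost above $\vartheta_B+\eta$ has a load larger than that of port $e$ by at least $\eta/2$. Since $N_0\eta/2\ge\eta'D$, Lemma 3 shows that its channel yields at most $\nu Q_n^*$. Hence $\rho_n$ is at most $\nu$ plus the probability that the user assigns to ports of cost at most $\vartheta_B+\eta$. Using $a\le\psi(a)$, and $\rho_n\le1$ for the exceptional users, we obtain
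$$\frac1N\sum_n\rho_n\le3\nu+E_BE_m\,Y_B(m),\qquad Y_B(m)=\sum_{e:\ c_{B,v(e)}(m)\le\vartheta_B+\eta}\phi_{B,e}(m). \tag{16}$$

By (10), the guess $v=0$ has mean cost at most $4\kappa Hb$. Markov's inequality therefore gives $\vartheta_B\le8\kappa Hb$. Every cost is at least $Hb\,s_B(m)$, so
$$Y_B(m)>0\quad\Longrightarrow\quad Y_B(m)\le s_B(m)\le9\kappa. \tag{17}$$

*Step 7: Decoding.* For each channel $m$, compute a rational vector $\tilde X(m)$ that is within $\tau/(8\Lambda)$ of $X(m)$ in the maximum norm whenever $s(m)\ge\nu$. This needs $\psi$ only to constant precision. Run the procedure of Lemma 4(c) on each $u(\tilde X(m))$. We suppose that no solution is found, and bound the contributions of the pairs $(B,m)$ to (16).

The channels with $s(m)<\nu$ contribute at most $\nu$, because $E_BY_B(m)\le s(m)$. Each of the following events holds for at most a $\nu$ fraction of the pairs:

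1. $c_B^*(m)<\vartheta_B$, by the definition of $\vartheta_B$;
2. $s(m)>2\kappa/\nu$, by (10);
3. $x_i(m)>H\nu$ for some $i\in J(B)$, by (10) and the choice of $H$;
4. $R_i(u(\tilde X(m)))\notin\{0,1\}$ for some $i\in B$, by Lemma 4(c).

By (17), these events contribute at most $36\kappa\nu$ in total.

Take any remaining pair with $Y_B(m)>0$, and drop $m$ from the notation. Here $s\ge\nu$, and $X_i\le H$ for all $i\in J(B)$. Every guess $v$ counted in $Y_B$ has cost at most $c_B^*+\eta$. By (12) and (9), it is within $\tau/(8\Lambda)$ of $X$ on $J(B)$, and hence within $\tau/(4\Lambda)$ of $\tilde X$. Lemma 4(b) gives
$$|R_i(u(v))-R_i(u(\tilde X))|\le1/4\qquad\text{for all }i\in B. \tag{18}$$

By (17), $\sum_{i\in B}X_i\le9\kappa/\nu$, so some $i\in B$ has $X_i\le\tau/2$. For that index $u(\tilde X)_i=0$, and hence $R_i(u(\tilde X))=0$. Let $i^*$ be the first index of $B$ at which $R(u(\tilde X))$ vanishes. Since event 4 does not occur, (18) shows that every guess counted in $Y_B$ has label $i^*$.

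Lemma 4(a) also gives $u(\tilde X)_{i^*}<1$, so $X_{i^*}<3\tau$. Consequently
$$Y_B\le x_{i^*}=s\,X_{i^*}\le(2\kappa/\nu)\cdot3\tau=\nu .$$

Adding all contributions in (16), we find
$$\frac1N\sum_n\rho_n\le5\nu+36\kappa\nu<\epsilon .$$
Thus every profile with average ratio at least $\epsilon$ yields a solution for $F$ in polynomial time. ∎
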